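# Provable Inductive Matrix Completion with Arbitrary Feature Distributions via Slice-Energy Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inductive matrix completion learns a rank-$r$ matrix $W^*\in\mathbb R^{d_1\times d_2}$ from samples $(x,z,y)$ with $y\approx x^\top W^*z$. It includes multi-task regression with a shared linear representation. Known efficient algorithms that reach high accuracy from far fewer than $d_1d_2$ samples restrict the features, which must be incoherent, sub-Gaussian, anti-concentrated or standard basis vectors. We remove these restrictions. For arbitrary independent feature distributions and an arbitrary rank-$r$ matrix, a polynomial-time algorithm predicts all but an $\epsilon$ fraction of pairs to any prescribed accuracy from $\tilde O(r^2(d_1+d_2)/\epsilon)$ noiseless samples. When one feature is a task index, $\tilde O(r(d_1+d_2)/\epsilon)$ samples suffice. Scale and accuracy enter only through logarithms, and no coherence, condition number or task-diversity parameter appears. We also give guarantees under noise and misspecification. The method is projected gradient descent in a mode-wise metric that is rebuilt at every step from the slice energies of the residual.

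**Keywords.** Inductive matrix completion, multi-task learning, distribution-free learning, preconditioned gradient descent

**AMS subject classifications.** 15A83, 68Q32, 62J05, 90C26

## 1 Introduction

Many prediction problems concern pairs of objects, each described by a feature vector. Examples are users and items [2], instances and labels [3], genes and diseases [4], and inputs and tasks [10]. The basic model for such data is bilinear:
$$
y=x^\top W^*z+\text{noise},\qquad x\in\mathbb R^{d_1},\quad z\in\mathbb R^{d_2},\quad \operatorname{rank}W^*\le r,\tag{1.1}
$$
where $x$ and $z$ are drawn independently. Learning this model is called inductive matrix completion. If $z$ is a standard basis vector, it is multi-task regression with regressors in a common $r$-dimensional subspace. If both features are standard basis vectors, it is ordinary matrix completion.

Put $d=d_1+d_2$. Statistically, the rank bound is all one needs. Counting sign patterns as in [16] shows that a rank-$r$ matrix fitting $\tilde O(rd/\epsilon)$ noiseless samples is correct on all but an $\epsilon$ fraction of pairs. Finding such a matrix is a nonconvex problem, however, and linear regression without the rank constraint needs on the order of $d_1d_2$ samples.

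Existing efficient methods rely on further assumptions. The analyses in [2, 3, 5, 6] require incoherent features, and several also require an incoherent or well-conditioned target. Recovery from rank-one measurements is known for Gaussian and sub-Gaussian features [7, 8]. The small-ball method [9] permits heavier tails, at a cost polynomial in an anti-concentration constant. Efficient multi-task algorithms assume sub-Gaussian inputs and usually diverse tasks [10, 11, 12]. Norm-based bounds [13, 14] and spectral estimators [15] cover broader designs, but their sample size is polynomial in the ratio of signal size to target error, even without noise. Recent sharp results for ordinary completion [20, 21, 22], and recent work on tensor completion with side information [23], again assume incoherence.

For ordinary completion, more is known about coherent targets. One can sample by leverage scores [18] or estimate row weights that reduce coherence [19]. The closest work to ours is that of Kelner, Li, Liu, Sidford and Tian [17]. They ask what can be completed from a rank bound alone, and they recover 99% of the rows and columns from about $rd^{1+o(1)}$ entries. Their method estimates the norm of each residual row and discards the heavy rows. This has no direct counterpart for general features. With continuous features no row or column is ever seen twice, so $N$ samples reveal only the diagonal of an $N\times N$ matrix. Moreover, setting some rows of a bilinear function to zero does not give a bilinear function. To our knowledge, it has remained open whether (1.1) can be learned efficiently to high accuracy from nearly linearly many samples under arbitrary feature distributions.

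We answer this question affirmatively. Our starting point is the preconditioner of Bian, Cai, Zhang and Zhang [1] for tensor-train completion. At each iteration they build a metric from the squared norms of the slices of the gradient. The metric acts on one mode at a time, so it preserves rank. They use it to speed up local convergence to an incoherent target. We observe that slice energies have a matrix-valued form that can be estimated even when no slice is observed twice. A mode-wise metric built from this form also preserves independence, and it makes assumptions on the feature distributions unnecessary.

The contributions are the following.

- *Arbitrary features.* Starting from zero, we learn (1.1) outside an $\epsilon$ fraction of each feature population from $\tilde O(r^2d/\epsilon^2)$ samples, plus a term for noise (Theorem 4.1). Without noise, $\tilde O(r^2d/\epsilon)$ samples suffice to predict all but an $\epsilon$ fraction of pairs (Theorem 4.2).
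- *Multi-task learning.* When $z$ is a task index and $x$ is arbitrary, $r^2$ improves to $r$. For $d_1\ge d_2$, the resulting noiseless bound $\tilde O(rd/\epsilon^2)$ is optimal up to logarithms (Proposition 4.3).

Several ingredients come from earlier work. Measuring progress outside small unknown sets is an idea of [17]. Our filter is a form of spectral outlier removal [24, 25, 26], and our update is a singular value projection step [27]. The new elements are the use of a residual-weighted filter to drive the metric, an invariant that allows unbounded error on a small hidden rectangle, and a comparison matrix whose rank grows by only $r$ per iteration.

Section 2 states the model and collects the tools. Section 3 describes the algorithm, Section 4 proves the guarantees, and Section 5 gives applications. Section 6 concludes. The supporting estimates are proved in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $1_A$ is the indicator that the relevant feature, or pair of features, lies in $A$, and $\mathbb P(A)$ is the probability of this event. The map $\operatorname{SVD}_s$ returns a best approximation of rank at most $s$ in Frobenius norm, and $\operatorname{clip}_T$ is the projection onto $[-T,T]$. The letters $C,C_0$ denote absolute constants.

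## 2 Problem and Preliminaries

**The model.** We observe independent copies of $(x,z,y)$, where
$$
y=x^\top W^*z+\xi+\zeta .
$$

**Assumption 2.1.**

1. The features $x$ and $z$ are independent, and $\operatorname{rank}W^*\le r$.
2. The noise satisfies $|\xi|\le\sigma$, $\mathbb E[\xi\mid x,z]=0$ and $\mathbb E\zeta^2\le\eta^2$.
3. We know $r$, $\sigma$, a number $R$ and matrices $H_1^0,H_2^0\succ0$ such that
$$
\mathbb Exx^\top\preceq H_1^0,\qquad \mathbb Ezz^\top\preceq H_2^0,\qquad \|(H_1^0)^{1/2}W^*(H_2^0)^{1/2}\|_F\le R .
$$

The last item only fixes a scale. The bounds in it may be very loose, since $R$ enters logarithmically. The term $\zeta$ may depend on everything else, so it covers misspecification. Sub-Gaussian noise is covered by truncating it, recentering, and placing the remainder in $\zeta$.

We call the problem *categorical* if $z$ takes the values $e_1,\dots,e_{d_2}$ with known probabilities $p_1,\dots,p_{d_2}$. The distribution of $x$ remains arbitrary and unknown.

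**Weighted norms.** For sets $A_1\subseteq\mathbb R^{d_1}$ and $A_2\subseteq\mathbb R^{d_2}$, put
$$
\Sigma_1(A_1)=\mathbb E[1_{A_1}xx^\top],\qquad \Sigma_2(A_2)=\mathbb E[1_{A_2}zz^\top].
$$
For $P,Q\succeq0$, put $\|\Delta\|_{P,Q}^2=\operatorname{tr}(P\Delta Q\Delta^\top)$. This expression is linear and monotone in each of $P$ and $Q$. By independence,
$$
\mathbb E\big[(x^\top\Delta z)^21_{A_1\times A_2}\big]=\|\Delta\|^2_{\Sigma_1(A_1),\Sigma_2(A_2)}.\tag{2.1}
$$

**A Bessel inequality.** Suppose $\Sigma_i(S_i)\preceq H_i$ for $i=1,2$, and put $\tilde x=H_1^{-1/2}x$ and $\tilde z=H_2^{-1/2}z$. Every square-integrable random variable $w$ satisfies
$$
\big\|\mathbb E[w1_{S_1\times S_2}\tilde x\tilde z^\top]\big\|_F^2\le\mathbb E[w^21_{S_1\times S_2}].\tag{2.2}
$$
To see this, pair the matrix on the left with a matrix of unit Frobenius norm, and apply Cauchy–Schwarz and (2.1).

**Rank truncation.** If $\operatorname{rank}Z\le s$ and $Z'=\operatorname{SVD}_s(Z+U+V)$, then
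$$
\|Z'-Z\|_F\le2\|U\|_F+2\sqrt{2s}\,\|V\|.\tag{2.3}
$$
Indeed, optimality gives $\|Z'-Z\|_F^2\le2\langle U+V,Z'-Z\rangle$, and $Z'-Z$ has rank at most $2s$.

**Matrix Bernstein inequality** [28, Theorem 1.6]. Let $X$ be a random matrix with at most $d$ rows and at most $d$ columns. Suppose $\|X\|\le b$ and $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le\nu$. The average of $n$ independent copies is within $s$ of $\mathbb EX$ in operator norm, with probability at least $1-\delta_0$, whenever
$$
n\ge C\,(\nu/s^2+b/s)\log(2d/\delta_0).\tag{2.4}
$$
If $X\succeq0$ and $\mathbb EX\preceq I$, one can take $\nu=b$.

## 3 Methodology

### 3.1 Projected Gradient Descent in a Fixed Metric

Let $e=y-x^\top Wz$ be the residual of an iterate $W$. For whitened features and $\zeta=0$, we have $\mathbb E[exz^\top]=W^*-W$. This suggests estimating that expectation, adding it to $W$, and truncating the rank. With heavy tails, the residual must be clipped before its average concentrates.

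The following example shows why clipping alone is inadequate. Half of the tasks depend on $u^\top x$, and the other half ignore it. The value $u^\top x$ is large on a rare set of inputs and tiny elsewhere. The rare inputs determine the variance in direction $u$, so the whitened signal from the common inputs is negligible. Discarding samples with large residuals does not repair this, because rare inputs paired with the other tasks remain. One has to recognize the direction $u$, discard the rare inputs for all tasks, and then change the metric.

### 3.2 Data-Driven Metric and Preconditioned Gradient Descent

**Slice energies.** For basis-vector features, let $G=\sum_te_tx_tz_t^\top$ be the negative gradient, where $e_t$ here denotes the residual of sample $t$. If no entry is sampled twice, then
$$
\operatorname{diag}(GG^\top)=\sum_te_t^2\,x_tx_t^\top .
$$
The left side is the statistic used in [1]. The right side makes sense for any features. We therefore work with $\mathbb E[hxx^\top]$ and $\mathbb E[hzz^\top]$, where $h$ is a truncated version of $e^2$. In place of the fractional powers used in [1], we give each feature vector a weight of zero or one. The weights are chosen to make these two matrices small.

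**Parameters.** Given an accuracy $\alpha$, an exceptional mass $\epsilon$ and a failure probability $\delta$, set
$$
\theta=\frac1{200},\quad L=\Big\lceil\log_2\frac R\alpha\Big\rceil,\quad k=rL,\quad\epsilon_0=\frac{\epsilon}{4L},\quad t_0=\frac{2d}{\epsilon_0},\quad J=\lceil\log_2t_0\rceil,\quad K=\frac{96J^2}{\epsilon_0}.
$$
Let $\omega=1$ in the categorical case and $\omega=kL$ otherwise. Set
$$
\beta=\min\Big\{\frac{\theta^4}{K\omega},\frac{\theta^2\alpha^2}{64\sigma^2}\Big\},\quad\tau^2=\frac{kLK}{\theta^2\beta},\quad\delta_0=\frac{\delta}{6LJ},\quad n=\Big\lceil C_0\tau^2d\log\frac{2d}{\delta_0}\Big\rceil,\tag{3.1}
$$
where $C_0$ is sufficiently large. The second term in $\beta$ is omitted when $\sigma=0$. Each occurrence of $\widehat{\mathbb E}$ below is an average over a fresh batch of $n$ samples.

**Algorithm 1: Filter$(v,s)$.** The input is sample access to a random vector $v$ and a score $s\ge0$.

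1. Set $\kappa=8J/\epsilon_0$, $t_j=2^{-j}t_0$, $P_0=I$ and $F_0=\{v:\|v\|^2\le t_0\}$.
2. For $j=0,\dots,J-1$:
   - Compute $\widehat M_j=\widehat{\mathbb E}[s1_{F_j}P_jvv^\top P_j]$.
   - Let $P_{j+1}$ project onto the eigenvectors of $\widehat M_j$ with eigenvalue greater than $\kappa$.
   - Set $F_{j+1}=F_j\cap\{v:\|P_{j+1}v\|^2\le t_{j+1}\}$.
3. Return $F=F_J$.

**Algorithm 2: Slice-energy preconditioned gradient descent.** Start with $W=0$, $S_i=\mathbb R^{d_i}$ and $H_i=H_i^0$. For $l=0,\dots,L-1$, put $D=2^{-l}R$ and $T=\tau D$, and perform the following steps.

1. *Score.* Define $e=y-x^\top Wz$ and
$$
h=1_{S_1\times S_2}\min\{(|e|-\sigma)_+,T\}^2 .
$$
2. *Filter each mode.* Use the score $s=h/(4D^2)$ throughout.
   - Run Algorithm 1 on $v=1_{S_1}H_1^{-1/2}x$. Let $S_1'$ consist of the $x\in S_1$ whose $v$ lies in the returned set.
   - Define $S_2'$ in the same way from $v=1_{S_2}H_2^{-1/2}z$.
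   - In the categorical case, also run Algorithm 1 on the vector $v$ that equals $e_j/\sqrt{p_j}$ when $z=e_j$. Remove the rejected values from $S_2'$.
3. *Update the metric.* Set
$$
H_1'=\widehat{\mathbb E}[1_{S_1'}xx^\top]+2\theta^2H_1,\qquad H_2'=\widehat{\mathbb E}[1_{S_2'}zz^\top]+2\theta^2H_2 .
$$
Write $\tilde x=H_1'^{-1/2}x$ and $\tilde z=H_2'^{-1/2}z$. For any $d_1\times d_2$ matrix $Z$, write $\tilde Z=H_1'^{1/2}ZH_2'^{1/2}$.
4. *Take a step.* With $g=1_{S_1'\times S_2'}\operatorname{clip}_T(e)$, define $W'$ by
$$
\widehat G=\widehat{\mathbb E}[g\tilde x\tilde z^\top],\qquad\tilde W'=\operatorname{SVD}_{(l+1)r}(\tilde W+\widehat G).
$$
5. Replace $(W,S_i,H_i)$ by $(W',S_i',H_i')$.

The output is $\widehat W=W$ together with the sets $S_1,S_2$.

**Remark 3.1.** The ridge in Step 3 lets the metric shrink by at most a constant factor per iteration. This keeps the whitened features bounded on the retained sets. Over all iterations, the metric can become polynomially ill-conditioned in $R/\alpha$ relative to $H_i^0$.

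**Remark 3.2 (Computational complexity).** Each $S_i$ is described by $O(LJ)$ quadratic inequalities. Counting a spectral decomposition as $O(d^3)$ operations, the algorithm processes its $N$ samples in $O(LJNd^2)$ arithmetic operations.

## 4 Recovery Guarantee

Throughout this section, let
$$
\Lambda=\log\frac{dR}{\epsilon\delta\alpha},\qquad r_\star=\begin{cases}r&\text{in the categorical case,}\\ r^2&\text{in general.}\end{cases}
$$

**Theorem 4.1.** *Let Assumption 2.1 hold. Let $\epsilon,\delta\in(0,1/2]$ and $\alpha\in(0,R/2]$ with $\alpha\ge200\eta$. Algorithm 2 uses*
$$
N\le C\Lambda^{13}\Big(\frac{r_\star d}{\epsilon^2}+\frac{\sigma^2rd}{\epsilon\alpha^2}\Big)
$$
*samples and returns a matrix $\widehat W$ of rank at most $r\lceil\log_2(R/\alpha)\rceil$. With probability at least $1-\delta$, there are sets $A_i\subseteq S_i$ with $\mathbb P(A_i)\ge1-\epsilon$ such that*
$$
\mathbb E\big[(x^\top(\widehat W-W^*)z)^21_Q\big]\le\alpha^2\qquad\text{for }Q=A_1\times S_2\text{ and for }Q=S_1\times A_2 .
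$$

Without noise, measuring the exceptional set in pairs gives a better dependence on $\epsilon$.

**Theorem 4.2.** *Under the same conditions with $\sigma=\eta=0$, a polynomial-time algorithm uses at most $C\Lambda^{15}r_\star d/\epsilon$ samples and returns a piecewise bilinear function $\hat f$. With probability at least $1-\delta$,*
$$
\mathbb P\big(|\hat f(x,z)-x^\top W^*z|>\alpha\big)\le\epsilon .
$$

The factor $\epsilon^{-2}$ in Theorem 4.1 is necessary for a guarantee on a product set.

**Proposition 4.3.** *Let $\epsilon\le1/4$, $r<d_2$, $R=4\sqrt{rd_1}$ and $\alpha\le\epsilon/128$. There is a noiseless categorical design with $H_i^0=I$ that has the following property. Suppose an estimator achieves, for every admissible $W^*$ and with probability at least $1/2$, squared error at most $\alpha^2$ on some set $A_1\times A_2$ with $\mathbb P(A_i)\ge1-\epsilon$. Then it uses more than $rd_1/(1024\epsilon^2)$ samples.*

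### 4.1 Key Lemmas

Consider the start of iteration $l$, where $l=L$ refers to the output. Write
$$
\Delta=W^*-W,\qquad f=x^\top\Delta z,\qquad D=2^{-l}R,\qquad T=\tau D .
$$
We call the state *good* if there are sets $A_i\subseteq S_i$, with $B_i=S_i\setminus A_i$, such that:

- **(P1)** $\operatorname{rank}W\le lr$, $\;\Sigma_i(S_i)\preceq H_i$, $\;\mathbb P(S_i^c)\le2l\epsilon_0$ and $\mathbb P(B_i)\le l\beta/L$.
- **(P2)** $\|\Delta\|_{\Sigma_1(A_1),H_2}\le D$ and $\|\Delta\|_{H_1,\Sigma_2(A_2)}\le D$.
- **(P3)** $\mathbb E[\min(f^2,T^2)1_{B_1\times B_2}]\le D^2$.

The algorithm does not know the sets $A_i$. The error may be arbitrarily large on the corner $B_1\times B_2$, where only its clipped energy is controlled.

For $l<L$ we have $D\ge\alpha$. From (3.1) and $t_0\le dK$ we obtain
$$
\eta\le\theta D,\qquad64\beta\sigma^2\le\theta^2D^2,\qquad\beta K\le\theta^4,\qquad T\ge16\sigma,\tag{4.1}
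$$
$$
\tau^2d\ge\max\{kt_0K,\ kt_0\sigma^2/D^2,\ \tau t_0\sqrt k\}.\tag{4.2}
$$
For (4.2), use $\tau^2\ge kK/\beta$ and $1/\beta\ge\max\{K,\sigma^2/D^2\}$.

The next three lemmas are proved in Appendix A.

**Lemma 4.4.** *Suppose $v$ has dimension at most $d$, $\mathbb Evv^\top\preceq I$, $0\le s\le\tau^2$ and $\mathbb Es\le1$. With probability at least $1-J\delta_0$, the output of Algorithm 1 satisfies*
$$
\mathbb P(v\notin F)\le\epsilon_0,\qquad\sup_{v\in F}\|v\|^2\le t_0,\qquad\mathbb E[s1_Fvv^\top]\preceq\tfrac K4I .
$$

**Lemma 4.5.** *Condition on a good state at iteration $l<L$. With probability at least $1-\delta/L$, we have $\mathbb P(S_i\setminus S_i')\le2\epsilon_0$ and*
$$
\mathbb E[h1_{S_1'}xx^\top]\preceq KD^2H_1,\qquad\mathbb E[h1_{S_2'}zz^\top]\preceq KD^2H_2,\tag{4.3}
$$
$$
\Sigma_i(S_i')+\theta^2H_i\preceq H_i'\preceq\Sigma_i(S_i')+3\theta^2H_i,\tag{4.4}
$$
$$
\|\widehat G-G\|\le\theta D/\sqrt k,\qquad\text{where }G=\mathbb E[g\tilde x\tilde z^\top].\tag{4.5}
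$$
*In the categorical case, on the same event,*
$$
\mathbb E[h\mid z]\le KD^2\quad\text{almost surely on }S_2'.\tag{4.6}
$$

**Lemma 4.6.** *Consider a good state with $l<L$. Put $\lambda=kL/\beta$ and*
$$
\rho_1(x)=x^\top\Delta\Sigma_2(A_2)\Delta^\top x,\qquad\rho_2(z)=z^\top\Delta^\top\Sigma_1(A_1)\Delta z .
$$
*There are sets $A_i^\circ\subseteq A_i$ with $\mathbb P(A_i\setminus A_i^\circ)\le\beta/L$ such that $f^2\le\lambda\rho_1(x)$ whenever $z\in A_2^\circ$, and $f^2\le\lambda\rho_2(z)$ whenever $x\in A_1^\circ$.*

### 4.2 Proof of Main Theorem

*Proof of Theorem 4.1.* The initial state is good, with $A_i=\mathbb R^{d_i}$. We show that a good state is followed by a good state on the event of Lemma 4.5. Define
$$
A_i'=A_i^\circ\cap S_i',\qquad B_i'=S_i'\setminus A_i' .
$$
Then $\mathbb P(B_i')\le(l+1)\beta/L\le\beta$. Together with Lemma 4.5 and the truncation in Step 4, this gives (P1) for the new state.

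The rest of the argument uses three quantities. They measure the error lost to clipping, the error on the two strips, and the clipped error on the corner:
$$
\begin{aligned}
I_1&=\mathbb E\big[f^21_{\{|f|>T/2\}}1_{S_1'\times A_2'}\big],\\
I_2&=\max\big\{\mathbb E[f^21_{B_1'\times A_2'}],\ \mathbb E[f^21_{A_1'\times B_2'}]\big\},\\
I_3&=\mathbb E\big[\min(f^2,T^2)1_{B_1'\times B_2'}\big].
\end{aligned}
$$
Appendix B proves that
$$
I_1\le32\theta^2D^2,\qquad I_2\le51\theta^2D^2,\qquad I_3\le9\theta^2D^2.\tag{4.7}
$$

**Step 1: the new metric is accurate on the error.** Let $C_i=H_i'^{-1/2}\Sigma_i(A_i')H_i'^{-1/2}$, so that $0\preceq C_i\preceq I$. By (4.4),
$$
\Sigma_i(B_i')\preceq H_i'-\Sigma_i(A_i')\preceq\Sigma_i(B_i')+3\theta^2H_i.\tag{4.8}
$$
Using (2.1), (P2) and $A_2'\subseteq A_2$, we get
$$
\|(I-C_1)^{1/2}\tilde\Delta C_2^{1/2}\|_F^2=\|\Delta\|^2_{H_1'-\Sigma_1(A_1'),\,\Sigma_2(A_2')}\le I_2+3\theta^2D^2 .
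$$
The same argument applies with the modes exchanged. Hence
$$
\|(I-C_1)^{1/2}\tilde\Delta C_2^{1/2}\|_F\le8\theta D,\qquad\|C_1^{1/2}\tilde\Delta(I-C_2)^{1/2}\|_F\le8\theta D.\tag{4.9}
$$

**Step 2: the gradient is close to $\tilde\Delta C_2$.** By independence and $\mathbb E[\xi\mid x,z]=0$,
$$
G-C_1\tilde\Delta C_2=\mathbb E[w1_{S_1'\times S_2'}\tilde x\tilde z^\top],\qquad w=\operatorname{clip}_T(f+\xi+\zeta)-\xi-f1_{A_1'\times A_2'} .
$$
Clipping is 1-Lipschitz and $|\xi|\le T/16$. Therefore
$$
|w|\le|\zeta|+\begin{cases}|f|1_{\{|f|>T/2\}}&\text{on }A_1'\times A_2',\\ \min(|f|,2T)&\text{elsewhere.}\end{cases}
$$
By (2.2) and (4.7),
$$
\|G-C_1\tilde\Delta C_2\|_F\le\eta+\sqrt{I_1}+\sqrt{2I_2}+2\sqrt{I_3}\le23\theta D .
$$
Also $\|(I-C_1)\tilde\Delta C_2\|_F\le8\theta D$ by (4.9). Thus
$$
\|G-\tilde\Delta C_2\|_F\le31\theta D.\tag{4.10}
$$

**Step 3: a comparison matrix of small rank.** Put
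$$
Y=\tilde W+\tilde\Delta C_2=\tilde W^*C_2+\tilde W(I-C_2).
$$
The second expression shows that $\operatorname{rank}Y\le(l+1)r\le k$. Apply (2.3) with $Z=Y$, $U=G-\tilde\Delta C_2$ and $V=\widehat G-G$. By (4.5) and (4.10), the matrix $E=\tilde W'-Y$ satisfies
$$
\|E\|_F\le(62+2\sqrt2)\theta D\le65\theta D .
$$

**Step 4: contraction.** The new error $\Delta'=W^*-W'$ satisfies $\tilde\Delta'=\tilde\Delta(I-C_2)-E$. By (4.9),
$$
\|C_1^{1/2}\tilde\Delta'\|_F\le8\theta D+65\theta D=73\theta D
$$
and
$$
\|\tilde\Delta'C_2^{1/2}\|_F\le\|C_1\tilde\Delta(I-C_2)\|_F+\|(I-C_1)\tilde\Delta C_2^{1/2}\|_F+\|E\|_F\le81\theta D .
$$
Both bounds are at most $D/2$, which proves (P2).

For (P3), let $f'=x^\top\Delta'z$. Then
$$
\min(|f'|,T/2)\le\min(|f|,T)+|\tilde x^\top\tilde\Delta C_2\tilde z|+|\tilde x^\top E\tilde z| .
$$
Take $L_2$ norms on $B_1'\times B_2'$. By (2.1) and the first inequality in (4.8), the result is at most
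$$
\sqrt{I_3}+\|(I-C_1)^{1/2}\tilde\Delta C_2\|_F+\|E\|_F\le76\theta D\le D/2 .
$$
The new state is therefore good.

**Step 5: conclusion.** By a union bound, the final state is good with probability at least $1-\delta$. In that state $D\le\alpha$ and $\mathbb P(A_i^c)\le\epsilon/2+\beta\le\epsilon$. The error bounds follow from (P2), $\Sigma_i(S_i)\preceq H_i$ and (2.1).

The algorithm uses at most $(3J+3)L$ batches. Each of $L$, $J$ and $\log(2d/\delta_0)$ is $O(\Lambda)$. Moreover, $K=O(\Lambda^3/\epsilon)$ and
$$
\tau^2=O\big(rL^2K(K\omega+\sigma^2/\alpha^2)\big).
$$
Substituting these bounds gives the stated sample size. ∎

### 4.3 Proofs of Theorem 4.2 and Proposition 4.3

*Proof of Theorem 4.2.* Choose $\gamma$ of order $\epsilon/\log(2/\epsilon)$ so that $40\gamma\log(1/\gamma)\le\epsilon$. We build a binary tree of product sets, with the whole space at the root.

Consider a node $Q_1\times Q_2$ of probability $p$. By the Chernoff bound, $O(\Lambda/\gamma)$ fresh samples give an estimate with $p\le\hat p\le2p+\gamma$. If $\hat p\le4\gamma$, the node is a leaf, and we predict zero on it.

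Otherwise $p\ge3\hat p/8\ge\gamma$. Conditioning on $Q_1\times Q_2$ preserves independence and the categorical property. The conditional problem satisfies Assumption 2.1 with $H_i^0/\gamma$ and $R/\gamma$. Run Algorithm 2 on it with accuracy $\alpha\sqrt\gamma$ and exceptional mass $\epsilon_Q=\sqrt{\gamma/\hat p}\le1/2$. This needs $O(\Lambda^{13}r_\star d\hat p/\gamma)$ conditional samples, which rejection sampling obtains from $O(\Lambda^{13}r_\star d/\gamma)$ draws.

Use the resulting predictor on $(Q_1\cap S_1)\times(Q_2\cap S_2)$. The two children are
$$
(Q_1\setminus S_1)\times Q_2\qquad\text{and}\qquad(Q_1\cap S_1)\times(Q_2\setminus S_2).
$$
By Theorem 4.1 and Markov's inequality, the pairs assigned to this predictor whose error exceeds $\alpha$ have probability at most $p(\epsilon_Q^2+2\gamma)\le3\gamma$.

Each child has probability at most $\epsilon_Qp\le\sqrt{\gamma p}$. A node at depth $j$ therefore has $p/\gamma\le\gamma^{-2^{-j}}$, and it is a leaf once this ratio is at most $3/2$. It follows that the tree has at most $10\log(1/\gamma)$ nodes. Each node contributes at most $4\gamma$ to the error probability, so the total is at most $\epsilon$.

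Give each node failure probability $\delta/(10\log(1/\gamma))$, and stop if the node or sample budget is exceeded. Summing the sample costs proves the theorem. ∎

*Proof of Proposition 4.3.* Let $x$ be standard Gaussian with probability $4\epsilon$, and zero otherwise. Let $z=e_j$ with probability $4\epsilon/r$ for each $j\le r$, and let $z=e_{r+1}$ otherwise. Draw the first $r$ columns $w_j$ of $W^*$ as independent standard Gaussian vectors, and set the other columns to zero. Then $\|W^*\|_F\le R$ with probability at least $15/16$.

Suppose $N\le rd_1/(1024\epsilon^2)$. For $j\le r$, the expected number of samples with $z=e_j$ and $x\ne0$ is at most $d_1/64$. With probability at least $63/64$, there are fewer than $d_1$ of them. In that case some component of $w_j$ is standard normal given the data. Hence $\mathbb P(\|\hat w_j-w_j\|\le1/64)\le1/32$. By Markov's inequality, with probability at least $15/16$, at least $r/2$ of these columns have error greater than $1/64$.

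Any $A_2$ of probability at least $1-\epsilon$ then contains such columns of total probability at least $\epsilon$. For every $u\ne0$ we have $\mathbb P(|u^\top x|\ge\|u\|/2)\ge2\epsilon$. Thus $\Sigma_1(A_1)\succeq(\epsilon/4)I$ whenever $\mathbb P(A_1)\ge1-\epsilon$. The squared error on $A_1\times A_2$ therefore exceeds $(\epsilon/128)^2$.

So the estimator succeeds with probability at most $1/16$ over the prior. The assumed guarantee would give at least $15/32$, a contradiction. ∎

## 5 Applications

The following are direct consequences of the theorems. We report no numerical experiments.

### 5.1 Multi-Task Regression

Consider $d_2$ equally likely noiseless regression tasks. Their regressors span an $r$-dimensional subspace of $\mathbb R^{d_1}$, and they share an arbitrary unknown input distribution. By Theorem 4.2, an average of
$$
\tilde O\Big(\frac r\epsilon\Big(1+\frac{d_1}{d_2}\Big)\Big)
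$$
examples per task suffices to predict all but an $\epsilon$ fraction of future examples to accuracy $\alpha$. With at least $d_1$ tasks, this is $\tilde O(r/\epsilon)$ examples per task. Up to logarithms, that is the usual distribution-free sample size for regression in a known $r$-dimensional representation.

### 5.2 Parameter Recovery

Suppose $\Sigma_i(A)\succeq c_iI$ for every set $A$ of probability at least $1-\epsilon$. Theorem 4.1 and (2.1) give
$$
\|\widehat W-W^*\|_F\le\alpha/\sqrt{c_1c_2}.
$$
In the noiseless case we can make $\alpha$ small enough to compensate, so $c_1$ and $c_2$ affect the sample size only through logarithms.

Positive constants $c_i$ exist whenever every hyperplane through the origin has probability less than $1-\epsilon$. Indeed, each unit vector $u$ then has some $a>0$ with $\mathbb P(|u^\top x|>a)>\epsilon+a$. This inequality persists in a neighborhood of $u$, and the unit sphere is compact. In particular, the whole matrix is recovered for all feature distributions in Assumption 2.1 that have densities.

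### 5.3 Tensor-Train Regression

Let $y=\langle\mathcal T^*,x_1\otimes\cdots\otimes x_m\rangle$, where $m$ is even and the $x_i\in\mathbb R^q$ are independent with arbitrary distributions. Suppose the middle tensor-train rank of $\mathcal T^*$ is $r$. Grouping the first and last $m/2$ modes gives (1.1). Theorem 4.2 learns this model from $\tilde O(r^2q^{m/2}/\epsilon)$ samples, in time polynomial in $q^{m/2}$ and the sample size.

## 6 Conclusion

We have shown that low-rank bilinear models can be learned efficiently under arbitrary product distributions, from a number of samples nearly linear in the feature dimension. The algorithm turns the slice energies of the residual into mode-wise weights and a mode-wise metric. The error halves at each iteration outside small exceptional sets.

The results have limits. When both feature distributions are arbitrary, our bound exceeds the statistical bound by a factor of $r$. This factor enters only in the estimate of $I_3$, and we do not know whether efficient algorithms must pay it. The output of Theorem 4.1 has rank $O(r\log(R/\alpha))$ rather than $r$, and we have not optimized the constants or the logarithmic exponents. Finally, the proof relies on the independence of $x$ and $z$, so it does not cover input distributions that vary with the task.

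## Appendix A. Proofs of Lemmas 4.4, 4.5 and 4.6

*Proof of Lemma 4.4.* Condition on the rounds before round $j$, and let $M_j=\mathbb E[s1_{F_j}P_jvv^\top P_j]$. Conjugate each summand of $\widehat M_j$ by $(M_j+\frac\kappa2I)^{-1/2}$. The resulting matrices are positive semidefinite, have mean at most $I$, and have norm at most $2\tau^2t_0/\kappa\le\tau^2d$. By (2.4) with deviation $1/2$, with probability at least $1-\delta_0$,
$$
\tfrac12M_j-\tfrac\kappa4I\preceq\widehat M_j\preceq\tfrac32M_j+\tfrac\kappa4I.\tag{A.1}
$$
Assume that this holds in every round.

The ranges of the $P_j$ are nested, because the range of $\widehat M_j$ lies in that of $P_j$. On $F_j$ we have $\|P_jv\|^2\le t_j$, so $\operatorname{tr}M_j\le t_j$. By (A.1), $P_{j+1}M_jP_{j+1}\succeq\frac\kappa2P_{j+1}$. Consequently,
$$
\operatorname{rank}P_{j+1}\le\frac{2t_j}\kappa,\qquad\mathbb P(\|P_{j+1}v\|^2>t_{j+1})\le\frac{\operatorname{rank}P_{j+1}}{t_{j+1}}\le\frac4\kappa .
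$$
Thus $\mathbb P(v\notin F)\le d/t_0+4J/\kappa=\epsilon_0$. The norm bound holds because $F\subseteq F_0$.

Since $t_{J-1}\le2$ and $\kappa>4$, we have $P_J=0$. The projections $Q_j=P_j-P_{j+1}$ are therefore mutually orthogonal and sum to $I$. By (A.1), $Q_jM_jQ_j\preceq3\kappa Q_j$. For any vector $u$, Cauchy–Schwarz and $F\subseteq F_j$ give
$$
\mathbb E[s1_F(u^\top v)^2]\le J\sum_{j<J}u^\top Q_jM_jQ_ju\le3J\kappa\|u\|^2=\tfrac K4\|u\|^2.\qquad∎
$$

*Proof of Lemma 4.5.* The sets $A_1\times S_2$, $S_1\times A_2$ and $B_1\times B_2$ cover $S_1\times S_2$. Hence (P1)–(P3) imply
$$
\mathbb E[\min(f^2,T^2)1_{S_1\times S_2}]\le3D^2 .
$$
On $S_1\times S_2$ we have $\sqrt h\le\min(|f|,T)+|\zeta|$. Therefore $\mathbb Eh\le(\sqrt3+\theta)^2D^2\le4D^2$.

Lemma 4.4 thus applies to each call of Algorithm 1. It gives the bound on the discarded mass and (4.3). In the categorical case, the $j$-th diagonal entry of its matrix inequality for the third call gives (4.6).

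The matrix $1_{S_1'}H_1^{-1/2}xx^\top H_1^{-1/2}$ is positive semidefinite, has norm at most $t_0$, and has mean at most $I$. By (2.4) and (4.2), its empirical mean is within $\theta^2$ of its expectation. The same holds for the second mode. This proves (4.4).

By (4.4), $H_i'\succeq\theta^2H_i$. Hence $\|\tilde x\|^2,\|\tilde z\|^2\le t_0/\theta^2$ on $S_1'\times S_2'$, and the matrix $X=g\tilde x\tilde z^\top$ has norm at most $\tau Dt_0/\theta^2$. Also $g^2\le2(h+\sigma^2)1_{S_1'\times S_2'}$. Using (4.3), we obtain
$$
\|\mathbb EXX^\top\|,\ \|\mathbb EX^\top X\|\le\frac{2t_0}{\theta^2}\Big(\frac{KD^2}{\theta^2}+\sigma^2\Big).
$$
Now (2.4) with $s=\theta D/\sqrt k$, together with (4.2), proves (4.5).

Each concentration bound was applied to a fresh batch, conditionally on the earlier batches. The total failure probability is at most $(3J+3)\delta_0\le\delta/L$. ∎

*Proof of Lemma 4.6.* Let $\Gamma=\Delta\Sigma_2(A_2)\Delta^\top$, which has rank at most $(l+1)r\le k$. Almost surely on $A_2$, the vector $\Delta z$ lies in the range of $\Gamma$. Writing $\Gamma^+$ for the pseudoinverse, we have
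$$
\mathbb E[1_{A_2}(\Delta z)^\top\Gamma^+(\Delta z)]=\operatorname{rank}\Gamma\le k .
$$
Let $A_2^\circ$ consist of the $z\in A_2$ for which $\Delta z$ lies in that range and $(\Delta z)^\top\Gamma^+(\Delta z)\le\lambda$. Markov's inequality gives $\mathbb P(A_2\setminus A_2^\circ)\le k/\lambda=\beta/L$. For $z\in A_2^\circ$, Cauchy–Schwarz gives $f^2\le\lambda x^\top\Gamma x=\lambda\rho_1(x)$. The set $A_1^\circ$ is constructed symmetrically. ∎

## Appendix B. Estimations of $I_1$, $I_2$ and $I_3$ in (4.7)

We use two observations. First, $\rho_1$ is a positive semidefinite quadratic form, so (4.3) and (P2) imply
$$
\mathbb E[h1_{S_1'}\rho_1(x)]\le KD^2\,\|\Delta\|^2_{H_1,\Sigma_2(A_2)}\le KD^4.\tag{B.1}
$$
This inequality takes the place of estimates of individual row norms.

Second, suppose $(x,z)\in S_1\times S_2$ and $|f|>\max(8\sigma,4|\zeta|)$. Then $|e|-\sigma\ge|f|-2\sigma-|\zeta|\ge|f|/2$, and so
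$$
h\ge\min(f^2/4,T^2).\tag{B.2}
$$

### B.1 Estimation of $I_1$

Let $(x,z)\in S_1'\times A_2'$ and $|f|>T/2$. By (4.1), $|f|>8\sigma$. If $|f|\le4|\zeta|$, then $f^2\le16\zeta^2$. Otherwise (B.2) gives $h\ge T^2/16$, and Lemma 4.6 gives
$$
f^2\le\lambda\rho_1(x)\le16\lambda\rho_1(x)h/T^2 .
$$
By (B.1) and $\tau^2=\lambda K/\theta^2$,
$$
I_1\le16\eta^2+\frac{16\lambda KD^2}{\tau^2}\le32\theta^2D^2 .
$$

### B.2 Estimation of $I_2$

We bound the energy on $B_1'\times A_2'$ by splitting into four events.

- The event $|f|>T/2$ contributes at most $I_1$.
- The event $|f|\le4|\zeta|$ contributes at most $16\eta^2\le16\theta^2D^2$.
- The event $|f|\le8\sigma$ contributes at most $64\beta\sigma^2\le\theta^2D^2$.
- On the remaining event $\mathcal E$, inequality (B.2) gives $f^2\le4h$.

For $x\in B_1'$, put $\phi(x)=\mathbb E[f^21_{\mathcal E}1_{A_2'}\mid x]$ and $\bar h(x)=\mathbb E[h\mid x]$. Then $\phi\le4\bar h$. By independence and $A_2'\subseteq A_2$, also $\phi\le\rho_1$. Thus $\phi\le2\sqrt{\rho_1\bar h}$. By Cauchy–Schwarz, (B.1) and (4.1),
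$$
\mathbb E[1_{B_1'}\phi]\le2\sqrt\beta\,\big(\mathbb E[1_{S_1'}\rho_1\bar h]\big)^{1/2}\le2\sqrt{\beta K}\,D^2\le2\theta^2D^2 .
$$
The four contributions total at most $51\theta^2D^2$. Exchanging the modes in (B.1), in Section B.1 and in this argument gives the same bound on $A_1'\times B_2'$.

### B.3 Estimation of $I_3$

In the general case, $\beta\le\theta^4/(KkL)$. By independence, the corner has probability at most $\beta^2$. Hence
$$
I_3\le\beta^2\tau^2D^2=\frac{\beta kLK}{\theta^2}D^2\le\theta^2D^2 .
$$

In the categorical case, (4.6) gives $\mathbb E[h1_{B_2'}]\le\beta KD^2$. On $S_1\times S_2$ we have $\min(|f|,T)\le\sqrt h+2\sigma+|\zeta|$. Taking $L_2$ norms on the corner and using (4.1),
$$
\sqrt{I_3}\le\sqrt{\beta K}\,D+2\sigma\beta+\eta\le3\theta D .
$$
This completes the proof of (4.7).
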